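\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the independence systems described by\\ forbidden set inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maurras and Stephan described the convex hull of the independent sets of a
matroid whose cardinalities belong to a given sequence. The inequalities they
needed are the rank induced forbidden set inequalities. We characterize the
independence systems for which these inequalities, or their weighted
analogues, give a complete description for every cardinality sequence, even
after two free elements have been added. The weighted inequalities suffice if
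and only if all slices of fixed cardinality are integral and the optimal value
of the unconstrained problem splits in a certain way when all weights are
raised uniformly. Using this criterion, we prove that the rank induced
inequalities completely describe the cardinality constrained branching
polytope. The same holds for matroid restricted $b$-branchings, which include
all matroids. We also determine the pairs of matroid classes, closed under
minors and direct sums, all of whose intersections have the property, and the
interval graphs whose stable sets have it. Finally, we characterize the graphs
whose matchings have the property for the weighted inequalities.
\end{abstract}

\section{Introduction}

Let $(E,\I)$ be an independence system, $r$ its rank function, and $P$ the
convex hull of the incidence vectors $\chi^I$, $I\in\I$. For $w\in\R^E$ we put
\[
\omega(w):=\max\{w(I): I\in\I\},
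\]
and we call the maximizers \emph{$w$-optimal}. The function $\omega$ is
monotone, subadditive and positively homogeneous, and $\omega(\chi^F)=r(F)$.
The all-ones vector is denoted by $\one$. A \emph{cardinality sequence} is a
sequence $c$ of integers $0\le c_1<\dots<c_m\le r(E)$ with $m\geq 2$. It
defines the polytope
\[
P^c:=\operatorname{conv}\{\chi^I: I\in\I,\ |I|\in\{c_1,\dots,c_m\}\}.
\]

If all sets are independent, a linear description of $P^c$ is due to
Maurras~\cite{Maurras77} and Camion and Maurras~\cite{CM82}; see also
Gr\"otschel~\cite{Groetschel}. Maurras and Stephan~\cite{MS} extended it to
matroids by putting ranks in the place of cardinalities, and polymatroids were
treated in~\cite{MSS}. The paper~\cite{MS} ends by asking whether, for the
intersection of two matroids, it is enough to combine the two descriptions.
Fujishige and Ma{\ss}berg~\cite{FM} showed that it is not. The inequalities
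of~\cite{MS} make sense for every independence system, however, and the
broader question is how far they reach. This is the subject of the present
paper.

We first state the inequalities in a weighted form. Let $k=c_p$ and $l=c_{p+1}$
be consecutive members of $c$, and let $q\in[0,1]^E$ satisfy $k<\omega(q)<l$.
The \emph{weighted forbidden set inequality} of $q$ is
\begin{equation}\label{FS}
(l-k)\,qx-(\omega(q)-k)\,x(E)\;\le\;k\,(l-\omega(q)).
\end{equation}
It holds for every $x\in P$ with $x(E)\le k$, because $qx\le x(E)$. It also
holds for every $x\in P$ with $x(E)\ge l$, because $qx\le\omega(q)$. In
particular it is valid for $P^c$. For $q=\chi^F$ it is the \emph{rank induced
forbidden set inequality} of~\cite{MS}.

Let $Q^c$ consist of all $x\in P$ with $c_1\le x(E)\le c_m$ that satisfy all
inequalities~\eqref{FS}. Let $R^c$ consist of all $x\ge0$ with
$c_1\le x(E)\le c_m$ that satisfy the rank inequalities $x(F)\le r(F)$ and the
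rank induced forbidden set inequalities. Then $P^c\subseteq Q^c\subseteq R^c$,
and the theorem of Maurras and Stephan says that $P^c=R^c$ for matroids.

Equality can hold by accident when the rank is too small to leave room for an
obstructing sequence. We therefore consider the system $\I^+$ obtained by
adding two \emph{free} elements, that is, elements that can be joined to every
independent set. We call $\I$ \emph{FS-complete} if $\I^+$ satisfies $P^c=Q^c$
for all its cardinality sequences, and \emph{rank FS-complete} if it satisfies
$P^c=R^c$ for all of them. We shall see that the respective description is then
complete for $\I$ itself, and with any number of free elements added.

We say that $\I$ has \emph{integral slices} if $P\cap\{x:x(E)=k\}$ is integral
for every integer $k$. Equivalently, adjacent vertices of $P$ differ in
cardinality by at most one. Our main result (Theorem~\ref{T:main}) is that $\I$
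is FS-complete if and only if it has integral slices and the following
\emph{splitting property}:
\begin{equation}\label{split}
\begin{array}{c}
\text{for all $w\in\Z^E$ and $\lambda\in\Z_{>0}$ there is $p\in\R^E_+$ with}\\[2pt]
\omega(w+p)=\omega(w)\quad\text{and}\quad
\omega(w+\lambda\one)=\omega(w)+\omega(\lambda\one-p).
\end{array}
\end{equation}
Informally, a suitable optimality certificate for $w$ can be turned into one
for $w+\lambda\one$ by adding a valid inequality, without taking anything back.
The theorem also says when the rank induced inequalities suffice. It has the
following consequences.
\begin{itemize}
\item Branchings are rank FS-complete, and so are matroid restricted
$b$-branchings (Theorem~\ref{T:branch}). This contains the description
in~\cite{MS}. For these systems we even determine which distributions of the
cardinality are compatible with given marginals.
\item Consider two classes of matroids that are closed under minors and direct
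sums and contain $U_{1,2}$. All their intersections are FS-complete exactly
when both classes consist of direct sums of uniform matroids and one of them
has only components of rank at most one (Theorem~\ref{T:classes}).
\item The matchings of a graph are FS-complete exactly when no factor-critical
vertex set $B$ meets more than $(|B|+1)/2$ edges of a matching
(Theorem~\ref{T:match}).
\item The stable sets of an interval graph are FS-complete exactly when the
graph is claw-free, and then they are rank FS-complete
(Theorem~\ref{T:interval}).
\end{itemize}

The closest earlier work is that of Fujishige and Ma{\ss}berg~\cite{FM}. They
start from given linear systems for the single cardinalities and show that
these can be merged into a complete description precisely when they are
\emph{dual consistent}. They verify this for polymatroids, generalized
polymatroids and certain dual greedy polyhedra, and, after adding inequalities,
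for bipartite matchings. Our criterion also rests on linear programming
duality, but it refers only to the unconstrained problem and involves no choice
of a system. Splitting a weighted problem into unweighted layers is the idea of
the decomposition theorems of Kao, Lam, Sung and Ting~\cite{KLST} and of Huang
and Kavitha~\cite{HK}. To verify~\eqref{split} we adapt the classical dual
methods for branchings~\cite{Edmonds67,Fulkerson}, for chordal
graphs~\cite{Frank} and for matchings~\cite{Edmonds65,CuMa}. Matroid restricted
$b$-branchings, together with a greedy algorithm for them, were introduced by
Kakimura, Kamiyama and Takazawa~\cite{KKT}. Our inequalities for branchings are
related to the subpartition condition of B\'erczi and Frank~\cite{BF} for
packing branchings of prescribed sizes.

Section~2 contains the criterion, its applications and a remark on separation.
Section~3 lists the questions that we leave open. For standard facts we refer
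to Schrijver~\cite{Schrijver}.

\section{Polyhedral analysis of $P^c$}

For $x\in P$ and $0<t<1$ define
\begin{align*}
\varphi(x,t)&:=\max\{y(E): y\in tP,\ x-y\in(1-t)P\},\\
\psi(x,t)&:=\max\{y(E): y\in tP,\ y\le x\},\\
\rho(x,t)&:=\min\{t\,r(F)+x(E\setminus F): F\subseteq E\}.
\end{align*}
Clearly $t\,x(E)\le\varphi\le\psi\le\rho\le\min\{x(E),t\,r(E)\}$. Linear
programming duality gives
\begin{align}
\varphi(x,t)&=\min_{w\in\R^E}\ \bigl(t\,\omega(w+\one)+(1-t)\,\omega(w)-wx\bigr),
\label{phi}\\
\psi(x,t)&=\min_{q\in[0,1]^E}\ \bigl(t\,\omega(q)+(\one-q)x\bigr).\label{psi}
\end{align}
The minimum in~\eqref{phi} is that of a linear function over a rational
polyhedron, so it is attained at a rational $w$.

\subsection{A criterion for a complete linear description}

\begin{Lemma}\label{L:member}
Let $\I$ have integral slices and let $x\in P$. If $x(E)$ is a member of $c$,
then $x\in P^c$. If $x(E)=tl+(1-t)k$ for consecutive members $k<l$ of $c$ and
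$0<t<1$, then
\[
x\in P^c\iff\varphi(x,t)\ge tl,\qquad
x\in Q^c\iff\psi(x,t)\ge tl,\qquad
x\in R^c\iff\rho(x,t)\ge tl.
\]
\end{Lemma}

\begin{proof}
The first claim is the integrality of the slices.

If $x\in P^c$, then $x$ lies on a segment in $P$ whose ends have coordinate
sums at most $k$ and at least $l$. Shortening the segment, we obtain
$x=ty'+(1-t)z'$ with $y',z'\in P$, $y'(E)=l$ and $z'(E)=k$. Hence
$\varphi(x,t)\ge tl$. Conversely, let $\varphi(x,t)\ge tl$. The point $tx$ is
feasible in the definition of $\varphi$ and has sum less than $tl$, so some
feasible $y$ has sum exactly $tl$. Then $y/t$ and $(x-y)/(1-t)$ lie in the
slices of cardinality $l$ and $k$, and $x\in P^c$.

The inequalities~\eqref{FS} of the other gaps of $c$ hold for $x$, as observed
in the introduction. For the gap $(k,l)$, substituting $x(E)=tl+(1-t)k$
turns~\eqref{FS} into
\[
qx\le t\,\omega(q)+(1-t)k,\qquad\text{that is,}\qquad
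t\,\omega(q)+(\one-q)x\ge tl.
\]
The first form holds automatically if $\omega(q)\le k$, and the second if
$\omega(q)\ge l$. The last two equivalences now follow from~\eqref{psi} and the
definition of $\rho$.
\end{proof}

\begin{Theorem}\label{T:main}
For an independence system $\I$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\I$ is FS-complete.
\item[(ii)] $\I$ has integral slices, and $\varphi=\psi$ on $P\times(0,1)$.
\item[(iii)] $\I$ has integral slices and the splitting property~\eqref{split}.
\end{enumerate}
Moreover, $\I$ is rank FS-complete if and only if these conditions hold, $P$ is
defined by nonnegativity and rank inequalities, and $\psi=\rho$. In both cases
the respective description of $P^c$ is complete for $\I$ with any number
$s\geq0$ of free elements added.
\end{Theorem}

\begin{proof}
Adding a free element replaces $P$ by $P\times[0,1]$. This preserves integral
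slices, by their characterization through adjacency, and it preserves a
description by rank inequalities. If the new coordinate of $x$ is $\xi$, then
each of $\varphi$, $\psi$, $\rho$ grows by $\min\{\xi,t\}$. Together with
Lemma~\ref{L:member}, this shows that (ii) implies $P^c=Q^c$ for every $s$ and
$c$. Under the additional conditions it gives $P^c=R^c$. In particular (ii)
implies~(i).

\smallskip
(i)$\Rightarrow$(ii). Let $x\in P$ have integer sum $k$. For $\I^+$ and
$c=(k,k+1)$, the point $(x,0,0)$ lies in $Q^c$ and hence in $P^c$. So $x$ is a
convex combination of independent sets of size $k$, and the slices are
integral.

Suppose that $\varphi(x,t)<\theta<\psi(x,t)$. Choose $\xi_1\in[0,t]$ and
$\xi_2\in[t,1]$ such that
\[
l:=\frac{\theta+\xi_1+t}{t}\qquad\text{and}\qquad
k:=\frac{x(E)-\theta+\xi_2-t}{1-t}
\]
are integers. This is possible because both expressions range over intervals of
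length one. The point $x'=(x,\xi_1,\xi_2)$ has coordinate sum
$\sigma=tl+(1-t)k$, and in $\I^+$ we have
\[
t\sigma\le\varphi(x',t)<tl<\psi(x',t)\le t\,(r(E)+2).
\]
Thus $k<\sigma<l<r(E)+2$, and $k\ge0$ since $\theta<x(E)$. So $c=(k,l)$ is a
cardinality sequence of $\I^+$, and $x'\in Q^c\setminus P^c$ by
Lemma~\ref{L:member}. This contradicts~(i).

\smallskip
(iii)$\Rightarrow$(ii). Let $w$ be a rational minimizer in~\eqref{phi}.
Scaling~\eqref{split}, we find $p\ge0$ with $\omega(w+p)=\omega(w)$ and
$\omega(w+\one)=\omega(w)+\omega(\one-p)$. Then
\[
\varphi(x,t)=t\,\omega(\one-p)+\omega(w+p)-wx\ge t\,\omega(\one-p)+px .
\]
The right hand side is at least $(\one-p)y+py=y(E)$ for all $y\in tP$ with
$y\le x$. Hence $\varphi\ge\psi$.

\smallskip
(ii)$\Rightarrow$(iii). After scaling we may take $\lambda=1$ and $w$ rational.
Consider the linear program
\[
\beta^*:=\min\{\beta:\ p\ge0,\ \ \beta+p(I)\ge|I|\ \text{ and }\
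p(I)\le\omega(w)-w(I)\ \text{ for all } I\in\I\}.
\]
By duality there are $y\in P$, $\mu\ge0$ and $v\in\mu P$ with $y\le v$ and
$\beta^*=y(E)-\mu\,\omega(w)+wv$. We may assume $\mu>1$: adding a multiple of a
$w$-optimal incidence vector to $v$, and the same multiple to $\mu$, does not
change this value. Put $t=1/\mu$ and $x=tv$. By (ii) and~\eqref{phi},
\[
t\,y(E)\le\psi(x,t)=\varphi(x,t)\le t\,\omega(w+\one)+(1-t)\,\omega(w)-wx .
\]
Multiplying by $\mu$ gives $\beta^*\le\omega(w+\one)-\omega(w)$. So an optimal
$p$ satisfies $\omega(w+p)\le\omega(w)$ and
$\omega(w)+\omega(\one-p)\le\omega(w+\one)$. Both are equations, by
monotonicity and subadditivity.

\smallskip
Finally, let $\I$ be rank FS-complete. Then (i) holds. Let $x\ge0$ satisfy the
rank inequalities, and put $k=\lceil x(E)\rceil$. For $\I^+$ and $c=(k,k+1)$,
the point $(x,k-x(E),0)$ lies in $R^c=P^c$, so $x\in P$. The argument for
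(i)$\Rightarrow$(ii), with $\rho$ and $R^c$ in place of $\psi$ and $Q^c$, gives
$\varphi=\rho$.
\end{proof}

\begin{Corollary}\label{C:intersection}
For the intersection of two matroids, FS-completeness, rank FS-completeness and
the splitting property are equivalent.
\end{Corollary}

\begin{proof}
We use the intersection theorems of Edmonds~\cite{Edmonds70}. The polytope $P$
is defined by nonnegativity and the rank inequalities of the two matroids. Each
slice is a face of the polytope obtained by truncating one of them, so it is
integral. The polymatroid intersection theorem gives
\[
\psi(x,t)=\min_{F_1,F_2\subseteq E}\ \bigl(t\,r_1(F_1)+t\,r_2(F_2)
+x(E\setminus(F_1\cup F_2))\bigr).
\]
This is at least $\rho(x,t)$, since $r(F_1\cup F_2)\le r_1(F_1)+r_2(F_2)$.
\end{proof}

We apply the criterion through one necessary and one sufficient condition.

\begin{Lemma}\label{L:necessary}
Let $\I$ be FS-complete, let $w\in\Z^E$, and let $S$ be the union of the
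$w$-optimal sets. Then some $w$-optimal set has cardinality $r(S)$.
\end{Lemma}

\begin{proof}
Multiply $w$ by $|E|+1$. Then $\omega(w+\one)-\omega(w)$ is the largest
cardinality of a $w$-optimal set. Take $p$ from~\eqref{split} with $\lambda=1$.
Since $\omega(w+p)=\omega(w)$, the vector $p$ vanishes on $S$. Hence
$\omega(w+\one)-\omega(w)=\omega(\one-p)\ge r(S)$.
\end{proof}

\begin{Lemma}\label{L:ascent}
Let $\I$ have integral slices. Suppose that for every integral $w\le0$ there
are vectors $q^0,q^1,\dots$ such that, for all $j\ge0$,
\[
u^j:=\sum_{i<j}q^i\ \ge\ w+j\one\qquad\text{and}\qquad
\omega(q^j)\le\omega(w+(j+1)\one)-\omega(w+j\one).
\]
Then $\I$ is FS-complete. If the $q^j$ can always be chosen as incidence
vectors of subsets of $E$, then $\I$ is rank FS-complete.
\end{Lemma}

\begin{proof}
Every integral vector has the form $v=w+j\one$ with $w\le0$. As $\omega(w)=0$,
we have $\omega(u^j)\le\sum_{i<j}\omega(q^i)\le\omega(v)$. So $p:=u^j-v\ge0$
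satisfies $\omega(v+p)=\omega(v)$. For $J=\{j,\dots,j+\lambda-1\}$ we have
\begin{equation}\label{layers}
\lambda\one-p\le\sum_{i\in J}q^i\qquad\text{and}\qquad
\sum_{i\in J}\omega(q^i)\le\omega(v+\lambda\one)-\omega(v).
\end{equation}
Together with subadditivity, this proves~\eqref{split}.

Now let $q^i=\chi^{F_i}$. If $x\ge0$ satisfies the rank inequalities, then
$vx\le\sum_{i<j}r(F_i)\le\omega(v)$ for every integral $v$, so $x\in P$. If
$v/\lambda$ is a minimizer in~\eqref{phi}, then $\omega(v)\ge u^jx$
and~\eqref{layers} give
\[
\lambda\,\varphi(x,t)\ \ge\ t\sum_{i\in J}r(F_i)+px\ \ge\
\sum_{i\in J}\bigl(t\,r(F_i)+x(E\setminus F_i)\bigr)\ \ge\ \lambda\,\rho(x,t).
\]
The second claim follows from Theorem~\ref{T:main}.
\end{proof}

\subsection{Branchings and stable sets}

In a matroid, every chain of sets has a chain of bases. The following weaker
property is enough for our purposes. We call $\I$ \emph{layered} if one can
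assign to each $S\subseteq E$ a set $F(S)\supseteq S$ such that, for every chain
$S_0\subseteq\dots\subseteq S_j$, some independent set $I\subseteq S_j$
satisfies
\[
|I\cap F(S_i)|=r(F(S_i))\qquad\text{for } i=0,\dots,j.
\]

\begin{Theorem}\label{T:layered}
Let $\I$ be layered with integral slices.
\begin{enumerate}
\item[(a)] $\I$ is rank FS-complete.
\item[(b)] Let $x\in\R^E_+$ and let $\pi$ be a probability distribution on
$\{0,\dots,r(E)\}$. There is a random independent set with marginals $x$ whose
cardinality has distribution $\pi$ if and only if
\[
x(E)=\sum_k k\,\pi_k\qquad\text{and}\qquad
x(F)\le\sum_k\pi_k\min\{k,r(F)\}\quad\text{for all }F\subseteq E.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Let $w\le0$ be integral. Starting from $u^0=0$, define
\[
S_j:=\{e:u^j_e=w_e+j\},\qquad F_j:=F(S_j),\qquad u^{j+1}:=u^j+\chi^{F_j}.
\]
By induction and integrality, $u^j\ge w+j\one$ and $S_j\subseteq S_{j+1}$. Let
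$I_j$ be the independent set belonging to the chain $S_0,\dots,S_j$. For
$h\in\{j,j+1\}$ we have $I_j\subseteq S_h$, and therefore
\[
(w+h\one)(I_j)=u^h(I_j)=\sum_{i<h}r(F_i)\ge\omega(u^h)\ge\omega(w+h\one).
\]
So $I_j$ is optimal for both $w+j\one$ and $w+(j+1)\one$, and the two optimal
values differ by $|I_j|=r(F_j)$. Now Lemma~\ref{L:ascent} applies.

(b) The conditions are clearly necessary. Let $\omega_k(w)$ be the maximum
weight of an independent set of size $k$. For sufficiency we must show that $x$
lies in the Minkowski sum of the slices with coefficients $\pi_k$. This means
$wx\le\sum_k\pi_k\omega_k(w)$ for all integral $w$. By the equation for $x(E)$
we may assume $w\le0$. Choose $j$ so large that $r(F_{j-1})=r(E)$. Then
\[
(w+j\one)x\le\sum_{i<j}x(F_i)\le\sum_k\pi_k\sum_{i<j}\min\{k,r(F_i)\}.
\]
The numbers $r(F_i)$ are nondecreasing because $\omega$ is convex. Fix $k$ and
let $h$ be the first index with $r(F_h)\ge k$. The inner sum then equals
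$\omega(w+h\one)+(j-h)k$. Both $I_{h-1}$ and $I_h$ are $(w+h\one)$-optimal,
where $I_{-1}:=\emptyset$, and $|I_{h-1}|\le k\le|I_h|$. As the slices are
integral, some optimal set has size $k$. So the inner sum is $\omega_k(w)+jk$,
and the claim follows.
\end{proof}

Let $D=(V,E)$ be a loopless digraph. For $X\subseteq V$ let $\delta^-(X)$ be
the set of arcs entering $X$, and $E[X]$ the set of arcs inside $X$. For each
$v\in V$ let $b(v)$ be a positive integer and $M_v$ a loopless matroid on
$\delta^-(v)$ of rank at most $b(v)$. A set $I\subseteq E$ is a \emph{matroid
restricted $b$-branching} if each $I\cap\delta^-(v)$ is independent in $M_v$
and
\begin{equation}\label{sparse}
|I\cap E[X]|\le b(X)-1\qquad\text{for all }\emptyset\ne X\subseteq V.
\end{equation}
Condition~\eqref{sparse} defines a matroid, so this is a matroid
intersection~\cite{KKT}. For $b=\one$ we obtain the branchings of $D$. If $D$
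consists of parallel arcs from one vertex to another, we obtain an arbitrary
loopless matroid.

\begin{Theorem}\label{T:branch}
The matroid restricted $b$-branchings of a digraph form a layered system with
integral slices. In particular they are rank FS-complete.
\end{Theorem}

\begin{proof}
The slices are integral as for every matroid intersection. Let $S\subseteq E$.
Write $r_v(S)$ and $C_v(S)$ for the rank and the span of $S\cap\delta^-(v)$ in
$M_v$. Call $v$ \emph{full} if $r_v(S)=b(v)$. A \emph{source component} is a
strong component of $(V,S)$ that is entered by no arc of $S$. It is
\emph{critical} if all its vertices are full. Define
\[
F(S):=\bigcup_{v\in V}C_v(S)\ \setminus\bigcup_{X\text{ critical}}\delta^-(X).
\]
Then $S\subseteq F(S)$. An independent subset of $F(S)$ has at most $b(X)-1$
arcs with head in a critical set $X$, and at most $r_v(S)$ arcs with head at
any other vertex $v$. Given a chain $S_0\subseteq\dots\subseteq S_j$, we
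construct one independent set that attains these bounds for every $S_i$. We
refer to the index $i$ as time.

\emph{Roots.} We claim that every set $X$ that is critical at time $i$ contains
a vertex $s$ with the following property:
\begin{equation}\label{root}
\text{at each time $h\le i$ at which $s$ is full, $s$ lies in a critical set.}
\end{equation}
If $i=0$, take any vertex of $X$. If some vertex of $X$ is not full at time
$i-1$, take that vertex. Otherwise, as no arc of $S_{i-1}$ enters $X$, the set
$X$ contains a source component of $(V,S_{i-1})$. This component is critical,
and the claim follows by induction.

Choose one root in each source component of $(V,S_j)$. In a critical component
take a vertex satisfying~\eqref{root} for $i=j$. In any other take a vertex
that is not full.

\emph{A spanning branching.} Let $\mathcal L$ be the family of all sets that
are critical at some time. It is laminar, and each member induces a strongly
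connected subgraph of $(V,S_j)$. There is a branching $T\subseteq S_j$ on $V$,
with exactly the chosen roots, such that
\begin{equation}\label{once}
|T\cap\delta^-(X)|+|\{\text{roots in }X\}|=1\qquad\text{for all }X\in\mathcal L.
\end{equation}
To see this, contract the maximal members of $\mathcal L$ and choose a spanning
branching rooted at the images of the roots. Each contracted set $X$ now has
one distinguished vertex, namely a root or the head of the entering arc.
Contract the maximal members properly contained in $X$, choose a spanning
arborescence of the resulting graph on $X$ rooted at the image of this vertex,
and continue recursively.

\emph{The independent set.} For each $v$ choose bases
$B_v^0\subseteq\dots\subseteq B_v^j$ of the sets $S_i\cap\delta^-(v)$, and put
$B_v^{-1}=\emptyset$. We obtain $I_v$ from $B_v^j$ as follows.
\begin{itemize}
\item Suppose that $T$ has an arc $a\notin B_v^j$ with head $v$. Let $i$ be the
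first time with $a\in C_v(S_i)$. The fundamental circuit of $a$ contains an arc
of $B_v^i\setminus B_v^{i-1}$. Exchange this arc for $a$. The number of arcs in
each $C_v(S_h)$ does not change.
\item Suppose that $v$ is the root of a critical component. Let $i$ be the
first time at which $v$ is full, and delete one arc of
$B_v^i\setminus B_v^{i-1}$.
\item In all other cases let $I_v=B_v^j$.
\end{itemize}
Put $I:=\bigcup_v I_v$, so that $T\subseteq I\subseteq S_j$. Each root $v$ has
$|I_v|<b(v)$, and every nonempty vertex set contains a root or is entered by
$T$. Hence~\eqref{sparse} holds, and $I$ is independent.

Fix a time $i$. If $v$ lies in no critical set at this time, then
$|I_v\cap C_v(S_i)|=r_v(S_i)$. Indeed, if an arc was deleted at $v$, then $v$
is not yet full at time $i$ by~\eqref{root}, so that arc is not in $C_v(S_i)$.
Now let $X$ be critical at time $i$. For $v\in X$ we have
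$B_v^j=B_v^i\subseteq S_i$. So only arcs of $T$ can belong to
$I\cap\delta^-(X)$, and~\eqref{once} gives $|I\cap E[X]|=b(X)-1$. Since
$E[X]\subseteq F(S_i)$, all bounds are attained.
\end{proof}

\begin{Corollary}\label{C:branch}
Let $D=(V,E)$ be a loopless digraph on $n$ vertices. For every cardinality
sequence $c$, the cardinality constrained branching polytope consists of the
points $x$ of the branching polytope with $c_1\le x(E)\le c_m$ that satisfy
\[
(c_{p+1}-c_p)\sum_{i=1}^s x(\delta^-(X_i))\ \ge\ (c_{p+1}-n+s)\,(x(E)-c_p)
\]
for all pairwise disjoint nonempty $X_1,\dots,X_s\subseteq V$ and all $p$ with
$c_p<n-s<c_{p+1}$.
\end{Corollary}

\begin{proof}
The set $F'=E\setminus\bigcup_i\delta^-(X_i)$ has rank at most $n-s$. The
displayed inequality is~\eqref{FS} for $q=\chi^{F'}$, with $n-s$ in place of
$\omega(q)$, and it is valid by the same argument. Conversely, let
$X_1,\dots,X_s$ be the source components of $(V,F)$ for some $F\subseteq E$.
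Then $F\subseteq F'$ and $r(F)=n-s$. So the displayed inequality implies the
rank induced forbidden set inequality of $F$.
\end{proof}

\begin{Theorem}\label{T:interval}
The stable sets of an interval graph $G$ are FS-complete if and only if $G$ has
no induced claw. In this case they are layered and rank FS-complete.
\end{Theorem}

\begin{proof}
Two stable sets are adjacent on $P$ if and only if their symmetric difference
induces a connected graph~\cite{Chvatal}. In a claw-free graph this is a path
or an even cycle, whereas a claw yields adjacent sets of sizes one and three.
So the slices are integral exactly when $G$ is claw-free.

A claw-free interval graph is a proper interval graph~\cite{Roberts}. Its
vertices can be ordered so that each vertex $v$ and its later neighbors form a
clique $K_v$ of consecutive vertices. Given a vertex set $S$, let $v_1$ be its
first vertex, and let $v_{h+1}$ be its first vertex after $K_{v_h}$, as long as
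there is one. Let $F(S)\supseteq S$ be the union of the disjoint cliques
$K_{v_h}$.

For a chain $S_0\subseteq\dots\subseteq S_j$, choose a stable set $I$ greedily
by scanning $S_j$ from the last vertex to the first. Then $I$ meets $K_v$ for
every $v\in S_j$. Hence it meets each of the cliques forming $F(S_i)$, and
$|I\cap F(S_i)|=r(F(S_i))$.
\end{proof}

\subsection{Matchings and classes of matroids}

Let $G=(V,E)$ be a loopless graph, possibly with parallel edges. For
$B\subseteq V$ let $\delta(B)$ be the set of edges with exactly one end in $B$.
We call $B$ \emph{factor-critical} if $B\neq\emptyset$ and $G[B]-v$ has a
perfect matching for every $v\in B$.

\begin{Theorem}\label{T:match}
The matchings of $G$ are FS-complete if and only if
\begin{equation}\label{tripod}
r\bigl(E[B]\cup\delta(B)\bigr)\le\frac{|B|+1}{2}
\qquad\text{for every factor-critical }B\subseteq V.
\end{equation}
\end{Theorem}

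\begin{proof}
\emph{Necessity.} Let $w$ be $1$ on $E[B]$, $0$ on $\delta(B)$, and $-1$
elsewhere. An optimal matching has $(|B|-1)/2$ edges in $E[B]$, at most one
edge in $\delta(B)$, and no others. Every edge $uv$ with $u\in B$ lies in an
optimal matching: take a perfect matching of $G[B]-u$, remove its edge at $v$
if there is one, and add $uv$. Now Lemma~\ref{L:necessary}
gives~\eqref{tripod}.

\emph{Sufficiency.} Adjacent matchings differ in one alternating path or cycle,
so the slices are integral. Let $w\le0$ be integral. We construct the vectors
of Lemma~\ref{L:ascent} by unit steps of the blossom algorithm.

At time $j$ we keep a laminar family $\mathcal B$ of odd vertex sets containing
all singletons, a matching $M$, and nonnegative integers $y_v$ for $v\in V$ and
$z_B$ for $B\in\mathcal B$ with $|B|>1$. We put
\[
u^j=\sum_v y_v\chi^{\delta(v)}+\sum_B z_B\chi^{E[B]}
\]
and call an edge $e$ \emph{tight} if $u^j_e=w_e+j$. We maintain three
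conditions.
\begin{enumerate}
\item[(1)] $u^j\ge w+j\one$.
\item[(2)] For each $B\in\mathcal B$ with $|B|>1$, the tight edges inside $B$
form a factor-critical graph once the maximal members of $\mathcal B$ properly
contained in $B$ are contracted.
\item[(3)] $M$ consists of tight edges, covers each $v$ with $y_v>0$, and has
$(|B|-1)/2$ edges inside each $B\in\mathcal B$.
\end{enumerate}
At time $0$ we take only the singletons, $y=0$ and $M=\emptyset$. By
complementary slackness, every matching satisfying (3) is $(w+j\one)$-optimal.
Condition (2) implies, by induction on $|B|$, that for each $v\in B\in\mathcal B$
the set $B\setminus\{v\}$ has a perfect matching of tight edges with
$(|B'|-1)/2$ edges inside every member $B'\subseteq B$. In particular, all
members of $\mathcal B$ are factor-critical.

To pass to time $j+1$, first remove maximal members $B$ with $|B|>1$ and
$z_B=0$ from $\mathcal B$, as long as there are any. Let $H$ be the graph of
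tight edges with the maximal members contracted to nodes. The matching $M$
induces a matching of $H$. Augment it to a maximum matching $M'$ of $H$ that
still covers the nodes covered before. Extend $M'$ to a matching $N$ of $G$ as
follows. Inside an uncovered node keep the edges of $M$. Inside a covered node
use the matching from the preceding paragraph that misses the end of the edge
of $M'$. Then $N$ satisfies~(3).

By the Tutte--Berge theorem, $H$ has a set $A$ of nodes such that all
components of $H-A$ are factor-critical, and every maximum matching consists of
near-perfect matchings of these components and of edges matching $A$ into
distinct components. For a component $K$ let $B_K\subseteq V$ be the union of
its nodes. We make two changes.
\begin{itemize}
\item For each $B\in A$, increase $y_v$ by one for all $v\in B$. If $|B|>1$,
also decrease $z_B$ by one.
\item For each $K$ with $|B_K|>1$, increase $z_{B_K}$ by one. If $B_K$ is new,
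first add it to $\mathcal B$ with value zero.
\end{itemize}
The resulting increment is
\[
q^j=u^{j+1}-u^j=\sum_{B\in A}\chi^{E[B]\cup\delta(B)}+\sum_K\chi^{E[B_K]}.
\]
It is nonnegative, and it is at least one on all tight edges. It equals one on
$N$ and on all edges inside members of the new family. So (1)--(3) hold at time
$j+1$ with $M:=N$. Thus $N$ is optimal at both times, and by~\eqref{tripod}
\[
\omega(q^j)\le\sum_{B\in A}\frac{|B|+1}{2}+\sum_K\frac{|B_K|-1}{2}
=|N|=\omega(w+(j+1)\one)-\omega(w+j\one).
\]
Lemma~\ref{L:ascent} completes the proof.
\end{proof}

For example, bipartite graphs satisfy~\eqref{tripod}, and $K_n$ satisfies it
exactly for $n\le5$. A triangle with a pendant edge at each vertex violates it.

\begin{Theorem}\label{T:classes}
Let $\mathcal M_1$ and $\mathcal M_2$ be classes of matroids that contain
$U_{1,2}$ and are closed under isomorphism, minors and direct sums. The
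following are equivalent.
\begin{enumerate}
\item[(i)] Every intersection of a member of $\mathcal M_1$ with a member of
$\mathcal M_2$ is FS-complete (equivalently, rank FS-complete).
\item[(ii)] Both classes consist of direct sums of uniform matroids, and in one
of the classes all components have rank at most one.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $W$ be the cycle matroid of a triangle with one
doubled edge. Every connected matroid that is not uniform has $W$ as a
minor~\cite{GO}. Suppose that $W\in\mathcal M_1$, say. On
$E=\{e,e',a,a',d,d'\}$ let $M_1$ be the direct sum of $W$ on $\{e,e',a,a'\}$,
with $e$ parallel to $e'$, and the free elements $d,d'$. Let the circuits of
$M_2$ be $\{e,d\}$ and $\{e',d'\}$. For $w=\chi^{\{e,e'\}}$ the optimal sets
cover $E$ and have at most three elements, while $\{a,a',d,d'\}$ is
independent. This contradicts Lemma~\ref{L:necessary}.

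So all components are uniform. If both classes have a component of rank at
least two, then both contain $U_{2,3}$. On $E=\{e,a,a',d,d'\}$ let $M_1$ have
the single circuit $\{e,a,a'\}$ and $M_2$ the single circuit $\{e,d,d'\}$. Now
$w=\chi^{\{e\}}$ gives the same contradiction.

(ii)$\Rightarrow$(i). Loops do not affect~\eqref{split}, so we delete them. The
common independent sets are then the edge sets of a bipartite graph that have
degree at most $b(v)$ at each left vertex $v$ and at most one at each right
vertex. Replace each left vertex $v$ by $b(v)$ copies, copying its edges and
their weights. The matchings of the new graph have the same optimal value for
every copied weight vector.

By Theorems~\ref{T:match} and~\ref{T:main}, the new graph has a vector $p$ as
in~\eqref{split}. The set of these vectors is convex, since the two equations
can be written as upper bounds on $\omega(w+p)$ and $\omega(\lambda\one-p)$. It
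is also invariant under permuting the copies of a vertex. Averaging gives a
vector that is constant on the copies of each edge, which
proves~\eqref{split} for the original system. Now apply
Corollary~\ref{C:intersection}.
\end{proof}

Thus intersections of graphic and partition matroids are not FS-complete in
general. Theorem~\ref{T:branch} depends on the way in which the two matroids of
a digraph are related to each other.

\subsection{Separation problem}

Maurras and Stephan separate their inequalities by rescaling the given point
and solving one unconstrained problem. By Lemma~\ref{L:member}, this method
decides membership in $P^c$ for every FS-complete system. Let $x\in P$ and
$x(E)=tl+(1-t)k$, where $k<l$ are consecutive in $c$ and $0<t<1$. Then
\[
x\in P^c\iff\max\{y(E):y\in P,\ y\le x/t\}\ge l .
\]
If the maximum is smaller than $l$, a minimizer $q$ in~\eqref{psi} gives a
violated inequality~\eqref{FS}. For the systems of Theorem~\ref{T:branch} this
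is a single polymatroid intersection problem, and $q$ can be taken to be an
incidence vector.

\section{Concluding remarks}

For a system with integral slices, the completeness of the weighted forbidden
set inequalities is a property of the unconstrained optimization problem. In
all our positive results it comes from a dual method that, as the weights rise
uniformly, only adds valid inequalities.

We leave three questions open. First, we do not know whether integral slices
and the condition of Lemma~\ref{L:necessary} together imply FS-completeness.
Our proofs show that they do for matchings and for interval graphs. Second, for
nonbipartite graphs satisfying~\eqref{tripod} we have proved only that the
weighted inequalities suffice, and not that the rank induced ones do. Third, we
have not classified the perfect graphs whose stable sets are FS-complete. Two
induced obstructions are the claw and the line graph of the triangle with three
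pendant edges, and we do not know whether there are others.

\end{document}
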